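# Matrix products inside the Hermite normal form of a structured polynomial matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthomieu, Neiger and Passe showed that displacement structure speeds up the computation of small leading blocks of the Hermite normal form (HNF) of a polynomial matrix. We study how far this can go, for blocks in any position. Let the matrix have size $n$, degree at most $d$ and determinant degree at most $D$, and select $k^\beta$ of its first $k$ indices. Let $\omega_\beta$ be the exponent of $b^\beta\times b$ by $b\times b$ matrix multiplication. Over an infinite field and for $k\le D\le nd/k$, we prove that the selected submatrix requires $\Omega(k^{\omega_\beta-1}D)$ field operations, already for Hankel matrices. Conversely, for any nonsingular matrix of bounded displacement rank over any field, we compute the selected rows by a Las Vegas algorithm in $\tilde O(nd+nD+k^{\omega_\beta-1+\varepsilon}D)$ operations. Over an infinite field, and when $d=D\ge k$, this cost is optimal up to $k^\varepsilon$ and logarithmic factors.

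## 1 Introduction

The row span of a nonsingular matrix $M\in\mathbb K[x]^{n\times n}$ has a unique basis $H$ in Hermite normal form: $H$ is lower triangular, and each diagonal entry is monic and of larger degree than the other entries of its column. If $\deg\det M\le D$, then each row of $H$ is described by at most $D$ coefficients once the diagonal degrees are known. For $M$ of degree $d$, one can find $H$ in $\tilde O(n^\omega d)$ operations in $\mathbb K$ [LNZ17], where $\omega\in(2,3]$ is any feasible exponent for square matrix multiplication.

Motivated by bivariate Gröbner bases, Berthomieu, Neiger and Passe [BNP26] consider matrices given by displacement generators of length $\alpha$ and degree $d$ (see Section 3.1). With $\Delta>D+\deg\operatorname{adj}M$, they obtain the leading $m\times m$ block of $H$ in
$$\tilde O\big(\lceil m/\alpha\rceil\alpha^{\omega-1}n\Delta+m^{\omega-1}nD+\alpha nd\big)\tag{1}$$
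operations. Their assumption $\mathcal H_{\rm col}$ says that the least common denominator of the first column of $M^{-1}$ is $\det M$, up to a constant. Under this assumption, and with $D=\deg\det M$, the cost drops to
$$\tilde O\big(\alpha^{\omega-1}n\Delta+m^{\omega-1}D+\alpha nd\big).\tag{2}$$
For a non-leading index set $J$, their algorithm returns a related basis, which equals the submatrix $H_{JJ}$ only under further conditions.

For bounded $\alpha$, one could hope to dispense with matrix multiplication and find all of $H$ in time quasi-linear in $n(d+\Delta)$. We show that this would force the exponent of matrix multiplication to be 2. We also quantify how the cost depends on the position of $J$.

For $0\le\beta\le1$, call $w$ *feasible for $\beta$* if bilinear algorithms multiply a $\lceil b^\beta\rceil\times b$ matrix by a $b\times b$ matrix in $O(b^w)$ operations. Let $\omega_\beta$ be the infimum of these $w$; as usual, it is also the exponent of the tensor rank. Over every field, $\omega_\beta=2$ for $\beta\le1/2$, and $\omega_1\le9/4$ [Ope26, Uzn26, ABZ26]. Our lower bounds hold for randomized algebraic computation trees (Section 2.1), with no complexity hypothesis.

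**Theorem 1.1.** *Let $\mathbb K$ be infinite and fix $0<\beta\le1$. Let $k$ be large enough, with $k\le n$ and $k\le D\le nd/k$. Consider the nonsingular Hankel matrices of size at most $n$ and degree at most $d$ whose determinant and adjugate have degree at most $D$. For these matrices, computing $H_{JJ}$ for $J\subseteq\{0,\dots,k-1\}$ with $\#J\le k^\beta$ requires*
$$\Omega\big(k^{\omega_\beta-1}D\big)$$
*operations in the worst case. For $\beta=1$, this holds for leading blocks alone. The same statements hold for matrices of displacement rank at most 3 that satisfy $\mathcal H_{\rm col}$, even if the determinant is known.*

Thus the term $m^{\omega-1}D$ of (2) can only be lowered by multiplying matrices faster. The theorem also applies in degree $d=1$. For Hankel pencils, leading blocks of size $\sqrt n$ require $\Omega(n^{\omega_1/2})$ operations, although input and output have size $O(n)$.

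The exponent in Theorem 1.1 is attained, with no genericity assumption.

**Theorem 1.2.** *Let $\mathbb K$ be any field, let $0\le\beta\le1$, and let $w$ be feasible for $\beta$. Algorithm HermiteRows takes generators of length $\alpha$ and degree at most $d$ for a nonsingular $M\in\mathbb K[x]^{n\times n}$, a positive bound $D\ge\deg\det M$, an integer $k\le n$, and a set $J\subseteq\{0,\dots,k-1\}$ with $\#J\in O(k^\beta)$. It uses*
$$\tilde O\big(\alpha^{\omega-1}nD+k^{w-1}D+\alpha nd\big)$$
*operations in $\mathbb K$ and returns Fail with probability at most $1/2$. Otherwise it returns the Smith form of $M$, the diagonal of $H$, and the nontrivial coefficients of the rows $H_{J*}$.*

For $k=m$ and $\beta=1$, this gives (2) for every nonsingular matrix, with $D$ in place of $\Delta$. It removes a factor $\lceil m/\alpha\rceil$ from the first term of (1) and a factor $n$ from the second.

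**Corollary 1.3.** *Let $\mathbb K$ be infinite, and fix $\alpha\ge2$, $0<\beta\le1$ and $\varepsilon>0$. Let $n$ be large, $2\le k\le n$, and $d=D\ge k$. The worst-case cost of computing $H_{JJ}$, for $J\subseteq\{0,\dots,k-1\}$ with $\#J\le k^\beta$, is in*
$$\Omega\big((n+k^{\omega_\beta-1})D\big)\qquad\text{and in}\qquad\tilde O\big((n+k^{\omega_\beta-1+\varepsilon})D\big).$$
*For $\beta=1$, the same bounds hold for leading blocks.*

In this setting, with $n\le D\le n^{O(1)}$, principal submatrices of size $n^\beta$ have the following costs, up to factors $n^{o(1)}$.

| Position | Cost | Equal to $nD$ if and only if | Known to hold for |
|---|---|---|---|
| leading | $(n+n^{\beta(\omega_1-1)})D$ | $\beta\le1/(\omega_1-1)$ | $\beta\le4/5$ |
| arbitrary | $n^{\omega_\beta-1}D$ | $\omega_\beta=2$ | $\beta\le1/2$ |

We do not claim optimality in $\alpha$. Our bounds also do not meet in the frequent case where $D$ is close to $nd$. There, determinants of generic structured matrices can be found in fewer than $nD$ operations [Vil18, KPSV21].

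Reductions from matrix multiplication to dense linear algebra are classical [BCS97, Ch. 16]. The closest one to ours is due to Sarkar and Storjohann [SS11], for the Popov form of a dense polynomial matrix. In such reductions the factors appear as blocks of the input, which leaves no displacement structure. Here they are packed into a single vector, and the HNF normalization unpacks and multiplies them.

The algorithm combines several known ideas. We adapt the structured eliminations of [Mor80, BA80] and [GKO95] to matrices that are singular modulo the working modulus, using random constant multipliers as in [KKS87, KS91]. This yields structured versions of Storjohann's outer product adjoint formula [Sto15] and of the Smith massagers of [BLS23]. Deriving Hermite forms from Smith data goes back to [GS11], and the diagonal is found by recursive splitting in [LNZ17]. Our reduction along a tree resembles that of [DP16] for Euclidean lattices. The additional point is to move vectors between Smith coordinates of diagonal blocks using only rectangular products.

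*Outline.* Section 2 builds the hard Hankel matrices and proves Theorem 1.1. Section 3 computes compact descriptions of the diagonal blocks of $H$. Section 4 deduces Theorem 1.2, Corollary 1.3, and a faster bivariate change of order.

## 2 Hankel matrices whose HNF contains a product

In this section, $\mathbb K$ is infinite.

### 2.1 Preliminaries: computation trees and tensor rank

For each input format and each $J$, an algorithm is a finite tree of arithmetic operations, zero tests, and random choices among finitely many alternatives. It may use any constants of $\mathbb K$. Its cost is the largest number of operations on a path. We only require a correct answer with positive probability on each valid input.

**Lemma 2.1.** *Consider a family of valid inputs, parametrized affinely by $\mathbb K^u$, on which some output coefficients are polynomials in the parameters. An algorithm of cost $L$ yields a straight-line program of length at most $L$ that computes these polynomials from the input coefficients.*

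*Proof.* Fix the random choices. Outside a hypersurface, all parameter values follow the same path, which is a straight-line program. If this program does not compute the required polynomials, then it gives no correct answer outside a possibly larger hypersurface. This cannot happen for all random choices, since finitely many hypersurfaces do not cover $\mathbb K^u$. ∎

**Lemma 2.2.** *Let $b\ge2$ and $r\ge b^\beta$. A straight-line program that multiplies $A\in\mathbb K[x]^{r\times b}$ by $B\in\mathbb K[x]^{b\times b}$, both of degree less than $e$ with indeterminate coefficients, has at least $e(b^{\omega_\beta}-1)/2$ nonscalar multiplications and divisions.*

*Proof.* Evaluation at $e$ distinct points is an invertible linear change of the inputs. So, up to linear operations, the program computes $e$ independent copies of the $r\times b$ by $b\times b$ product tensor $\mathsf t$. By Strassen's elimination of divisions, the rank $\varrho$ of this direct sum $e\odot\mathsf t$ is at most twice the number of nonscalar operations [BCS97, Sec. 14.1].

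We conclude by Schönhage's argument [Sch81]. Let $g=\lceil\varrho/e\rceil$. Then $e\odot\mathsf t^{\otimes(s+1)}$ is a restriction of $g$ copies of $e\odot\mathsf t^{\otimes s}$. By induction, $\mathsf t^{\otimes s}$ has rank at most $eg^s$. This is the tensor of the $r^s\times b^s$ by $b^s\times b^s$ product, so letting $s$ grow gives $b^{\omega_\beta}\le g<\varrho/e+1$. ∎

### 2.2 Prescribing the row span

For $\mu\in\mathbb K[x]$ and a polynomial column vector $c$, let $\mathcal R(\mu,c)$ be the module of polynomial row vectors $p$ such that $pc=0\bmod\mu$. Let $Z_0$ be the down-shift matrix and $Z_1$ the cyclic down-shift matrix. The displacement of $M$ is $Z_0M-MZ_1^{\mathsf T}$.

**Lemma 2.3.** *Let $N\ge2$, let $t=\sum_{i=0}^Nt_iy^i\in\mathbb K[x][y]$ with $t_0=1$, and write $1/t=\sum_i\gamma_iy^i$. Assume $\gamma_N\ne0$. Setting $t_i=0$ for $i<0$, define*
$$M=(t_{i+j+2-N})_{0\le i,j<N},\qquad c=(\gamma_{N-1},\dots,\gamma_0)^{\mathsf T}.$$
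*Then $\det M=\pm\gamma_N$, the adjugate of $M$ has degree at most $2\max_{i\le N}\deg\gamma_i$, and the row span of $M$ is $\mathcal R(\gamma_N,c)$. The matrix $Z_1M$ also has these three properties, satisfies $\mathcal H_{\rm col}$, and has displacement rank at most 3.*

*Proof.* The matrix $T=(t_{i-l})_{0\le i,l\le N}$ has determinant 1 and inverse $(\gamma_{i-l})$. Deleting its first row and last column gives $M$ with reversed columns. By Jacobi's identity on complementary minors, $\det M=\pm\gamma_N$, and the entries of $\operatorname{adj}M$ are $2\times2$ minors of $T^{-1}$ up to sign.

Comparing coefficients in $t\cdot(1/t)=1$ gives $Mc=(0,\dots,0,-\gamma_N)^{\mathsf T}$. Hence the row span of $M$ is contained in $\mathcal R(\gamma_N,c)$. Both modules have codimension $\deg\gamma_N$ over $\mathbb K$, the second because $\gamma_0=1$, so they are equal.

The first column of $(Z_1M)^{-1}$ is $-c/\gamma_N$, which gives $\mathcal H_{\rm col}$. The rows of $Z_1M$ after the first form a Hankel matrix, so its displacement vanishes outside two rows and one column. ∎

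The displacement of $M$ has first column $-(t_1,\dots,t_{N-1},t_N-1)^{\mathsf T}$, and its only other nonzero entry is $-1$. It is therefore immaterial whether $M$ is given by its entries or by generators.

### 2.3 Embedding a matrix product

**Proposition 2.4.** *Let $A\in\mathbb K[x]^{r\times b}$ and $B\in\mathbb K[x]^{b\times b}$ have degree less than $e$, with indices starting at 1. For $\tau\ge1$, put $\lambda=\lceil3be/\tau\rceil$, $q=b+r+2$ and $N=2\lambda q$. There is a Hankel matrix $M$ of size $N$, of the form in Lemma 2.3, such that:*

1. *each coefficient of $M$ is a constant or, up to sign, a coefficient of $A$ or $B$;*
2. *$\deg M\le2\tau-1$, $\det M=\pm x^{2\lambda\tau}$, and $\deg\operatorname{adj}M\le4\lambda\tau$;*
3. *the HNF of $M$ satisfies $H_{b+i,0}=\sum_{l=1}^bx^{2e(l-1)}(AB)_{il}$ for $1\le i\le r$.*

*Proof.* Pack row $j$ of $B$ into $f_j=\sum_lx^{2e(l-1)}B_{jl}$. For $1\le j\le b$ and $1\le i\le r$, define
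$$c_0=x^{be},\qquad c_j=x^{(b-j)e}-x^{be}f_j,\qquad c_{b+i}=-\sum_{j=1}^bA_{ij}\,x^{(b-j)e}.$$
These $q-1$ polynomials have degree less than $3be$. Write $c_j=\sum_{0\le l<\lambda}c_{j,l}x^{\tau l}$ with $\deg c_{j,l}<\tau$, and set
$$a=\sum_{j=0}^{q-2}\ \sum_{l=0}^{\lambda-1}c_{j,l}\,y^{N-1-j-lq},\qquad t=(1-x^\tau y^q)(1-a)\bmod y^{N+1}.$$
Let $M$ be the matrix of Lemma 2.3. The exponents of $y$ in $a$ are distinct, exceed $N/2$, and are not multiples of $q$. The four parts $1$, $x^\tau y^q$, $a$ and $x^\tau y^qa$ of $t$ have disjoint monomial supports. This proves item 1 and the bound on $\deg M$.

Since $a^2=0\bmod y^{N+1}$, we have
$$1/t=(1+a)\sum_{l\ge0}x^{\tau l}y^{ql}\bmod y^{N+1}.$$
Thus $\gamma_N=x^{2\lambda\tau}$, and $\gamma_{N-1-j}=c_j$ for $j\le q-2$. Moreover $\deg\gamma_i\le2\lambda\tau$ for all $i\le N$. Item 2 follows from Lemma 2.3.

By the same lemma, $H_{jj}$ generates the ideal of those $h$ for which $h\gamma_{N-1-j}$ lies in $\langle\gamma_N,\dots,\gamma_{N-j}\rangle$. For $0\le j\le b$, the $x$-adic valuation of $c_j$ is $(b-j)e$. So the diagonal of $H$ is
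$$\big(x^{2\lambda\tau-be},\ \underbrace{x^e,\dots,x^e}_{b},\ 1,\dots,1\big).$$
Let $h_i=\sum_jA_{ij}f_j$, which is the right-hand side in item 3. By construction,
$$h_ic_0+\sum_{j=1}^bA_{ij}c_j+c_{b+i}=0.$$
Hence the row span contains the vector that starts with $(h_i,A_{i1},\dots,A_{ib})$, has a 1 in position $b+i$, and is zero elsewhere. We have $\deg h_i<2be\le2\lambda\tau-be$ and $\deg A_{ij}<e$. The difference between this vector and row $b+i$ of $H$ is therefore an element of the row span whose $j$th entry has degree less than $\deg H_{jj}$ for all $j$. Such an element is zero. ∎

### 2.4 Proof of Theorem 1.1

Take
$$b=\lfloor k/32\rfloor,\qquad r=\lceil b^\beta\rceil,\qquad e=\lfloor D/k\rfloor,\qquad\tau=\min(\lceil d/2\rceil,be).$$
Then $e\ge1$, $2\tau-1\le d$, and $\lambda\tau\le4be\le D/8$. So the matrix of Proposition 2.4 meets the degree constraints.

For $b\ge2$ we have $q\le3b$, hence $N\le24b^2e/\tau$. If $\tau=be$, then $N\le24b\le n$. Otherwise $N\le48b^2e/d\le kD/d\le n$.

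For large $k$, the set $J=\{0,b+1,\dots,b+r\}$ lies in $\{0,\dots,k-1\}$ and has at most $k^\beta$ elements. For $\beta=1$ we take $J=\{0,\dots,b+r\}$ instead. Since $\deg AB<2e$, every coefficient of $AB$ is a coefficient of $H_{JJ}$. Lemmas 2.1 and 2.2 give the lower bound $e(b^{\omega_\beta}-1)/2$, which is in $\Omega(k^{\omega_\beta-1}D)$. The last claim follows by using $Z_1M$, whose determinant does not depend on $A$ and $B$. ∎

The other term of Corollary 1.3 comes from a simpler family.

**Proposition 2.5.** *Let $n$ be large and $d=D\ge2$. For the Hankel matrices of Theorem 1.1, computing $H_{00}$ requires $\Omega(nD)$ operations.*

*Proof.* Let $N=4\lfloor n/4\rfloor$ and $e=\lfloor D/2\rfloor$. Apply Lemma 2.3 to $t=1-y^2-a$, where
$$a=x^ey^N+y^{N-1}+\sum_{1\le l<N/4}f_l\,y^{N-2l}$$
and the $f_l$ are arbitrary polynomials of degree less than $e$. Modulo $y^{N+1}$, we have $1/t=(1-y^2)^{-1}+a(1-y^2)^{-2}$. So $\deg\gamma_i\le e$ for $i\le N$, and $\gamma_{N-1}=1$. Therefore
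$$H_{00}=\gamma_N=x^e+1+\sum_l(l+1)f_l.$$
Of two consecutive integers, at least one is nonzero in $\mathbb K$. So the $e$ low coefficients of $H_{00}$ together depend on $\Omega(ne)$ inputs. A program of length $L$ with $e$ outputs involves at most $2L+e$ inputs, and Lemma 2.1 concludes. ∎

## 3 Structured elimination modulo the determinant

From now on, $\mathbb K$ is arbitrary. Random elements are drawn uniformly from a finite set $\mathcal S\subseteq\mathbb K$, whose size is a large enough multiple of $n^4D$. If $\mathbb K$ is too small, we pass to an extension of degree $O(\log(nD))$. This changes neither $H$ nor the soft-O bounds.

### 3.1 Preliminaries: generators and random multipliers

Write $P=Z_0$ and $Q=Z_1^{\mathsf T}$, in whatever size the context requires. *Generators* of length $\alpha$ for a square matrix $B$ are matrices $Y,W$ with $\alpha$ columns such that $PB-BQ=YW^{\mathsf T}$. If $B$ is nonsingular, then
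$$QB^{-1}-B^{-1}P=-(B^{-1}Y)(W^{\mathsf T}B^{-1}).\tag{3}$$
Inverses and their approximations are represented through this second operator. Both operators are $\mathbb K$-linear bijections. They therefore preserve the *content* of a polynomial matrix, that is, the gcd of its entries.

Over $\mathbb K$, a $\nu\times\nu$ matrix with generators of length $\alpha$, for either operator, can be multiplied on either side by $\alpha$ vectors in $\tilde O(\alpha^{\omega-1}\nu)$ operations [BJMS17, Thm. 1.1]. For $\nu<\alpha$, dense products meet this bound. By evaluation and interpolation, the cost is $\tilde O(\alpha^{\omega-1}\nu e)$ for polynomial data of degree $e$.

**Lemma 3.1.** *Let $Y,W\in\mathbb K[x]^{\nu\times\alpha}$ have degree at most $e$, where $e\ge1$. In $\tilde O(\alpha^{\omega-1}\nu e)$ operations, one can find the content $g$ of $YW^{\mathsf T}$ and a factorization $YW^{\mathsf T}=gY'W'^{\mathsf T}$, where $Y'$ and $W'$ are polynomial, of degree at most $2e$, with at most $\alpha$ columns.*

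*Proof.* If $\nu\le\alpha$, expand the product. Otherwise, the algorithm of [ZL13] gives, within the stated cost, a basis of degree at most $e$ of the row span of $Y$. The algorithm of [NRS18] gives its Popov form $R$ in $\tilde O(\alpha^\omega e)$ operations.

Write $Y=Y'R$. Since $R$ is row reduced, $\deg Y'\le e$. We obtain $Y'$ by expanding at infinity, to $O(e)$ terms, the inverse of the pivot columns of $R$. As $R$ is also a left multiple of $Y$ and has full row rank, $Y'$ has a polynomial left inverse. So $g$ is the content of $RW^{\mathsf T}$, which we compute explicitly. Take $W'^{\mathsf T}=RW^{\mathsf T}/g$, or zero if $g=0$. ∎

A *Vandermonde matrix* will mean a matrix $(a_i^{\nu-1-l})_{0\le i,l<\nu}$. For distinct $a_i$, this matrix and its inverse can be applied to a vector in $\tilde O(\nu)$ operations. For an irreducible polynomial $p$, we denote the $p$-adic valuation by $v_p$.

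**Lemma 3.2.** *Let $C\in\mathbb K(x)^{\nu\times j}$ have rank $j$, and let $p$ be irreducible. Let $\theta$ consist of the first $j$ rows of a random Vandermonde matrix, or of the last $j$ rows of a random unit lower triangular Toeplitz matrix. Except with probability at most $\nu^2/\#\mathcal S$, $v_p(\det\theta C)$ is the least valuation of a $j\times j$ minor of $C$.*

*Proof.* The maximal minors of $\theta$ are polynomials of degree at most $\nu^2$ in the random parameters, and they are linearly independent over every field. Indeed, in the first case they have disjoint monomial supports and coefficients $\pm1$. In the second case they are Jacobi–Trudi determinants of distinct partitions, hence part of a $\mathbb Z$-basis of the ring of symmetric functions [Mac95, Sec. I.3].

Expand $\det\theta C$ by the Cauchy–Binet formula, divide by the least power of $p$ occurring among the minors of $C$, and reduce modulo $p$. The result is a nonzero polynomial over $\mathbb K[x]/\langle p\rangle$, and the Schwartz–Zippel lemma applies. ∎

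### 3.2 Structured bases for the diagonal blocks

Fix a monic $\mu$ with $1\le\deg\mu\le D+1$. Let $\mathcal O$ be the ring of fractions whose denominator is coprime to $\mu$. A matrix is *integral* if its entries lie in $\mathcal O$. We write $X\equiv_cX'$ if $\mu^{-c}(X-X')$ is integral. In this subsection, row spans are taken over $\mathcal O$.

Call an integral square matrix $B$ *tame* if $\det B$ divides $\mu$ in $\mathcal O$. Then $\mu B^{-1}$ is integral. If moreover $\tilde B\equiv_4B$, then $\tilde BB^{-1}\equiv_3\mathrm I$. Hence
$$\tilde B\text{ is tame},\qquad\tilde B\text{ and }B\text{ have the same row span},\qquad\tilde B^{-1}\equiv_2B^{-1}.\tag{4}$$

Fix a binary tree of intervals of depth $O(\log n)$, with root $\{0,\dots,n-1\}$, singletons as leaves, and $\{0,\dots,k-1\}$ as one of its nodes. An inner node $I$ splits into $I_0$, which holds the smaller indices, and $I_1$. Superscripts denote the corresponding blocks of a matrix. For $B$ indexed by $I$, with $B^{11}$ nonsingular, set
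$$E=B^{01}(B^{11})^{-1},\qquad B'=B^{00}-EB^{10}.$$
A *tower* is a family of tame polynomial matrices $B_I$, one for each node, such that at each inner node the matrix $B=B_I$ satisfies
$$B_{I_1}\equiv_4B^{11},\qquad E\text{ is integral},\qquad B_{I_0}\equiv_4B'.$$

**Lemma 3.3.** *In a tower, $(B_I^{-1})^{00}\equiv_0B_{I_0}^{-1}$ at each inner node, and the determinant of the root is the product of the leaves modulo $\mu$. If the root has the same row span as $H$, then each $B_I$ has the same row span as $H_{II}$.*

*Proof.* The first two claims follow from $(B^{-1})^{00}=B'^{-1}$, from $\det B=\det B'\det B^{11}$, and from (4).

Since $E$ is integral, $B$ has the same row span as $\left[\begin{smallmatrix}B'&0\\B^{10}&B^{11}\end{smallmatrix}\right]$. The row span of a nonsingular block lower triangular matrix determines those of its diagonal blocks. The first consists of the vectors supported on $I_0$, and the second is the projection on $I_1$. Comparing with $H_{II}$ proves the last claim by induction. ∎

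Call a tame matrix *regular* if, for every $j$, its trailing $j\times j$ block has the same row span as the submatrix formed by its last $j$ columns.

**Lemma 3.4.** *If $B$ is regular, then $E$ is integral, and $B^{11}$, $B'$ and every $\tilde B\equiv_4B$ are regular.*

*Proof.* By definition, $B^{11}$ is nonsingular and $E$ is integral. Both $B^{11}$ and $B'$ are tame, since their determinants divide $\det B$. The condition on trailing blocks passes directly to $B^{11}$.

Take a row of $[B'\ \ 0]$ and keep its last $j$ entries, where $j>\#I_1$. This vector is an integral combination of the rows of the trailing $j\times j$ block of $B$. Integral row operations turn that block into the trailing block of $\left[\begin{smallmatrix}B'&0\\B^{10}&B^{11}\end{smallmatrix}\right]$. In terms of the latter, the coefficients of the last $\#I_1$ rows vanish, because $B^{11}$ is nonsingular. So $B'$ is regular.

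Finally, all trailing blocks of $B$ are tame, by the argument used for $B^{11}$. Their row spans contain $\mu\mathcal O^j$ and, by (4), are the same for $\tilde B$. So $\tilde B$ is regular. ∎

> **Algorithm 1. Tower$(I,B_I)$**
>
> *Input:* generators, reduced modulo $\mu^4$, of a polynomial matrix $B=B_I$.
>
> *Output:* Fail, or a tower rooted at $I$. Each of its nodes comes with a matrix $X_I\equiv_1B_I^{-1}$ such that $\mu^2X_I$ is polynomial, and with a divisor $\chi_I$ of $\mu$ associated to $\det B_I$ in $\mathcal O$.
>
> 1. If $I$ is a leaf, set $\chi_I=\gcd(B,\mu^2)$ and fail unless $\chi_I\mid\mu$. Return with $X_I=\chi_I^{-1}\cdot((B/\chi_I)^{-1}\bmod\mu^2)$.
> 2. Compute generators of $B_{I_1}\equiv_4B^{11}$, and call Tower$(I_1,B_{I_1})$.
> 3. Fail unless $E$ is integral.
> 4. Compute generators of $B_{I_0}\equiv_4B'$, and call Tower$(I_0,B_{I_0})$.
> 5. Set $\chi_I=\chi_{I_0}\chi_{I_1}$ and fail unless $\chi_I\mid\mu$.
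> 6. Compute generators of $X_I$.

**Proposition 3.5.** *Called at the root with generators of length $\alpha$, Algorithm 1 is correct and uses $\tilde O(\alpha^{\omega-1}nD)$ operations. The generators of all $B_I$ and $\mu^2X_I$ have length $\alpha+O(\log n)$ and degree $O(D)$. The algorithm does not fail on a regular input.*

*Proof.* The tests in Steps 1 and 5 decide whether $B$ is tame. So a run that does not fail produces a tower, and by Lemma 3.4 all tests succeed on a regular input. It remains to implement Steps 2, 3, 4 and 6 in $\tilde O(\alpha^{\omega-1}\#I\cdot D)$ operations, apart from the recursive calls. This suffices, since $\sum_I\#I\in O(n\log n)$.

Say that a matrix is *available* if, for each constant $c$, we can multiply it within this cost, on either side and up to $\equiv_c$, by $\alpha+O(\log n)$ vectors. Entries of vectors are represented as polynomials of degree $O(D)$ divided by a bounded power of $\mu$. All matrices below become integral after multiplication by a bounded power of $\mu$. So availability is preserved by taking blocks, and by a bounded number of sums and products.

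If $C$ is tame and $X\equiv_1C^{-1}$, then
$$C^{-1}-X\sum_{i=0}^c(\mathrm I-CX)^i=C^{-1}(\mathrm I-CX)^{c+1}\equiv_c0.$$
Hence $C^{-1}$ is available as soon as $C$ and $X$ are.

*Step 2.* The matrices $P$ and $Q$ differ from $\operatorname{diag}(P,P)$ and $\operatorname{diag}(Q,Q)$ in $O(1)$ entries. Using $O(1)$ rows and columns of $B$, we append $O(1)$ columns to the generators so that
$$PB^{ij}-B^{ij}Q=Y^i(W^j)^{\mathsf T}\qquad\text{for }i,j\in\{0,1\}.$$
We define $B_{I_1}$ by $(Y^1,W^1)\bmod\mu^4$. After the recursive call, $(B^{11})^{-1}$ is available through $X_{I_1}$ and (4). Hence so are $E$ and $B'$.

*Steps 3 and 4.* With $Y'=Y^0-EY^1$, the equations above give
$$PE-EP=Y'\,(W^1)^{\mathsf T}(B^{11})^{-1},$$
$$PB'-B'Q=Y'\,\big((W^0)^{\mathsf T}-(W^1)^{\mathsf T}(B^{11})^{-1}B^{10}\big).$$
On each right-hand side, $Y'$ and its cofactor become integral after multiplication by $\mu$. Computing them up to $\equiv_5$ gives the product up to $\equiv_4$, in the form $\mu^{-2}\tilde Y\tilde W^{\mathsf T}$ with polynomial $\tilde Y,\tilde W$.

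Column $j+1$ of $E$ is $PE_{*j}$ minus column $j$ of $PE-EP$. So $E$ is integral if and only if its first column and $PE-EP$ are. We test the former directly and the latter by Lemma 3.1, padding the shorter factor with zeros.

If the test succeeds, then $B'$ is integral. So, for the second equation, $\mu^2$ divides the content of $\tilde Y\tilde W^{\mathsf T}$. Lemma 3.1 then gives polynomial generators of no greater length, which we reduce modulo $\mu^4$.

*Step 6.* Now $B'^{-1}$ is available through $X_{I_0}$, and $B^{-1}$ is available by block inversion. Compute $B^{-1}Y$ and $W^{\mathsf T}B^{-1}$ up to $\equiv_2$, for the original generators of $B$. Since $B$ is tame, both can be written with denominator $\mu$. By (3), they define a suitable $X_I$.

A node accesses its children only through the explicit matrices $X_{I_0}$ and $X_{I_1}$. Thus all precisions are bounded by an absolute constant. Generator lengths grow by $O(1)$ at each level. ∎

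### 3.3 Outer product formulas

An *outer product formula* for a tame $\nu\times\nu$ matrix $B$ is a congruence
$$UB^{-1}V^{\mathsf T}\equiv_0F\,\Sigma\,G^{\mathsf T},\qquad\Sigma=\operatorname{diag}(u_0/s_0,\dots,u_{\rho-1}/s_{\rho-1}),\tag{5}$$
with $0\le\rho\le\nu$ and the following properties:

- $U$ and $V$ are invertible Vandermonde matrices;
- the $s_j$ are monic nonconstant divisors of $\mu$, with $s_{j+1}\mid s_j$ and $\gcd(u_j,s_j)=1$;
- $F,G\in\mathbb K[x]^{\nu\times\rho}$ have ones on the diagonal and zeros above it, and their $j$th columns have degree less than $\deg s_j$.

A matrix is *Cauchy-like* with generators $(Y,W)$ if its entries are $Y_{i*}W_{l*}^{\mathsf T}/(a_i-b_l)$, for distinct points $a_i,b_l\in\mathbb K$. Its content is that of $YW^{\mathsf T}$.

> **Algorithm 2. OuterProduct$(X)$**
>
> *Input:* generators of a matrix $X\equiv_1B^{-1}$ returned by Algorithm 1.
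>
> *Output:* Fail, or a formula (5).
>
> 1. Draw points $a_i,b_i$ for $0\le i<\nu$, and fail unless they are distinct. Let $U,V$ be their Vandermonde matrices. Set $s=\mu^2$, and compute Cauchy-like generators $(Y,W)$ of $R=\mu^2UXV^{\mathsf T}$.
> 2. For $j=0,\dots,\nu-1$:
>    - (a) By Lemma 3.1, cancel the gcd of $s$ and the content of $R$ from both $s$ and $R$. If now $s=1$, leave the loop.
>    - (b) Set $s_j=s$ and $u_j=R_{jj}\bmod s$. Fail unless $\gcd(u_j,s)=1$.
>    - (c) Set $F_{*j}=R_{*j}/u_j\bmod s$ and $G_{*j}=R_{j*}^{\mathsf T}/u_j\bmod s$.
>    - (d) Replace the generators of $R$ by $(Y-F_{*j}Y_{j*},\ W-G_{*j}W_{j*})\bmod s$.

**Proposition 3.6.** *Algorithm 2 is correct and uses $\tilde O(\alpha^{\omega-1}\nu D)$ operations. It fails with probability at most $4\nu^3\deg\mu/\#\mathcal S$.*

*Proof.* The matrices $UQ-\operatorname{diag}(a)U$ and $VP^{\mathsf T}-\operatorname{diag}(b)V$ vanish outside their first column. So the generators in Step 1 are obtained by Vandermonde products from those of $X$ and from its first row and column. They have two more columns.

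Step (d) is the Schur complement formula of the previous proof, for diagonal operators and over $\mathbb K[x]/\langle s\rangle$. It replaces $R$ by $R-F_{*j}u_jG_{*j}^{\mathsf T}$ modulo $s$, and it clears row and column $j$. Let $\hat R$ be the block of $R$ with indices at least $j$, after Step (a) of round $j$. By induction,
$$UB^{-1}V^{\mathsf T}=\hat F\,C\,\hat G^{\mathsf T},\qquad C\equiv_0\operatorname{diag}(u_0/s_0,\dots,u_{j-1}/s_{j-1},\ \hat R/s),$$
where $\hat F,\hat G$ are the columns found so far, completed by columns of the identity. At termination, this is (5).

Suppose that Step (b) of round $j$ is reached, and let $p\mid s_j$ be irreducible. Since $\hat F$ and $\hat G$ are unit lower triangular, $C$ and $UB^{-1}V^{\mathsf T}$ have the same leading minors. The least valuation of the minors of a given order is also the same for $C$ and for $B^{-1}$.

Row $i$ of $C$ becomes integral after multiplication by $s_{\min(i,j)}$. So the minors of order $j+1$ have valuation at least $-v_p(s_0\cdots s_j)$. For $i,l\ge j$, take the minor with rows $\{0,\dots,j-1,i\}$ and columns $\{0,\dots,j-1,l\}$. Its product with $s_0\cdots s_j$ is congruent to $u_0\cdots u_{j-1}R_{il}$ modulo $p$. After Step (a), some $R_{il}$ is nonzero modulo $p$. So the least valuation is exactly $-v_p(s_0\cdots s_j)$, and the leading minor attains it if and only if $p\nmid u_j$.

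This bounds the cost. By Jacobi's identity, every minor of $B^{-1}$ becomes integral after multiplication by $\det B$, hence by $\mu$. Considering, for each $p$, the last round in which it divides $s_j$, we get $\prod_js_j\mid\mu$, even in a run that fails. Round $j$ costs $\tilde O(\alpha^{\omega-1}\nu\deg s_{j-1})$, where $s_{-1}=\mu^2$, and these costs add up as claimed.

It also bounds the probability. Step (b) succeeds provided that, for each irreducible $p\mid\mu$ and each order, the leading minor of $UB^{-1}V^{\mathsf T}$ has the least possible valuation. Apply Lemma 3.2 to $U$, with columns of $B^{-1}$ that contain a minor of least valuation, and then to $V$. Each of these at most $\nu\deg\mu$ conditions fails with probability at most $2\nu^2/\#\mathcal S$. Step 1 fails with probability at most $2\nu^2/\#\mathcal S$. ∎

## 4 Computing rows of the HNF

In Sections 4.1 and 4.2, $\mu=\det H$. We are given a tower whose root has the same row span over $\mathcal O$ as $H$, and a formula (5) for each $B_I$. We put $m=\#J$, $\delta_j=\deg H_{jj}$, and $D_I=\sum_{j\in I}\delta_j$.

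### 4.1 Smith coordinates of the diagonal blocks

For each node, define
$$\Phi_I=U_I^{-1}F_I,\qquad\Psi_I=V_I^{-1}G_I,\qquad\mathcal E_I=\prod_j\mathbb K[x]/\langle s_j\rangle,$$
where the $s_j$ are those of the node. Then $B_I^{-1}\equiv_0\Phi_I\Sigma_I\Psi_I^{\mathsf T}$. We write $[v]$ for the class of a polynomial row vector $v$ in such a product of quotient rings.

**Lemma 4.1.** *The map $p\mapsto[p\Phi_I]$ from $\mathbb K[x]^I$ to $\mathcal E_I$ is onto, and its kernel is the $\mathbb K[x]$-row span of $H_{II}$.*

*Proof.* Both $\Phi_I$ and $\Psi_I$ have polynomial left inverses. In particular, the map is onto. Since $\det H_{II}$ divides $\mu$, the vector $pH_{II}^{-1}$ is polynomial if and only if it is integral. By Lemma 3.3, this means that $pB_I^{-1}$ is integral. Equivalently, $p\Phi_I\Sigma_I$ is integral, that is, $[p\Phi_I]=0$. ∎

Thus $\dim\mathcal E_I=D_I$. At the root, the $s_j$ are the nontrivial invariant factors of $M$. At a leaf $\{j\}$, either $\rho=0$ and $H_{jj}=1$, or $\Phi_I=(1)$ and $s_0=H_{jj}$.

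Moreover, for each $z\in\mathcal E_I$ there is a unique $r\in\mathbb K[x]^I$ such that $[r\Phi_I]=z$ and $\deg r_j<\delta_j$ for all $j$. We denote it by $\operatorname{nf}_I(z)$. With $e_i$ the $i$th unit vector, row $i$ of $H_{II}$ is
$$x^{\delta_i}e_i-\operatorname{nf}_I\big([x^{\delta_i}e_i\Phi_I]\big).\tag{6}$$

### 4.2 Normal forms by rectangular products

Call a $\mathbb K$-linear map *$D'$-cheap* if it can be applied to $m$ vectors by a linear straight-line program of length $\tilde O(k^{w-1}D')$, whose constants can be computed within the same bound. Note that $m\le k\le k^{w-1}$.

For $b\le k$, an $m\times b$ by $b\times b$ product costs $O(k^{w-1}b)$. Indeed, cutting the $m$ rows into groups of $\lceil b^\beta\rceil$ gives the cost $O((k/b)^\beta b^w)$, and $\beta\le w-1$.

**Lemma 4.2.** *Let $s_0,s_1,\dots$ be monic and nonconstant, with $s_{j+1}\mid s_j$ and $\sum_j\deg s_j\le D'$. Let $W$ be a polynomial matrix with at most $k$ rows, whose $j$th column has degree less than $\deg s_j$. Let $\epsilon_i\ge0$ be integers with sum at most $D'$.*

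1. *The map $y\mapsto[yW]$, on vectors with $\deg y_i<\epsilon_i$, is $D'$-cheap.*
2. *If $W$ is square and unit lower triangular, and $\epsilon_j=\deg s_j$ for all $j$, then this map is bijective and its inverse is $D'$-cheap.*

*Proof.* For item 1, discard the rows with $\epsilon_i=0$. Group the others according to $2^a\le\epsilon_i<2^{a+1}$, and group the columns according to $2^c\le\deg s_j<2^{c+1}$. There are $O(\log^2(2D'))$ pairs of groups, so it suffices to treat one pair.

Let $b$ be the number of rows in this pair, and let $e=2^{\min(a,c)}$. Then $b\le\min(k,D'/e)$. Reduce the $y_i$ by the first modulus of the column group, which is a multiple of the others. They now have degree less than $2e$. Cut each column of the group into slices of $e$ coefficients, which yields at most $2D'/e$ columns.

At each of $O(e)$ evaluation points, the product now consists of $O(D'/(eb))$ products of format $m\times b$ by $b\times b$. These cost $O(k^{w-1}D')$ in total. Evaluations, interpolations, recombination of the slices and remainders cost $\tilde O((m+k)D')$. All steps are linear in $y$.

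For item 2, bijectivity follows from triangularity. Split the indices into two halves. Solve recursively for the second half of $y$, subtract its contribution using item 1, and solve recursively for the first half. At each level of the recursion, the total degrees of the subproblems add up to at most $D'$. ∎

**Lemma 4.3.** *For each inner node $I\subseteq\{0,\dots,k-1\}$, there are $D_I$-cheap maps $\pi:\mathcal E_I\to\mathcal E_{I_1}$ and $\kappa:\mathcal E_I\to\mathcal E_{I_0}$ such that, for all polynomial vectors $p^0,p^1$,*
$$\pi\big([(p^0,p^1)\Phi_I]\big)=[p^1\Phi_{I_1}],\qquad\kappa\big([(p^0,0)\Phi_I]\big)=[p^0\Phi_{I_0}].$$

*Proof.* For a matrix attached to a node, let a superscript $\circ$ denote its first $\rho$ rows. Then $U^\circ\Phi=F^\circ$ and $V^\circ\Psi=G^\circ$ are square and unit lower triangular.

The map $\pi$ is well defined by Lemma 4.1, since the row span of $H_{II}$ projects onto that of $H_{I_1I_1}$. Given $z\in\mathcal E_I$, solve $[yF_I^\circ]=z$ by Lemma 4.2(2). Then $z=[yU_I^\circ\Phi_I]$, so
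$$\pi(z)=\big[y\cdot(U_I^\circ)_{*I_1}\Phi_{I_1}\big].$$
The matrix that multiplies $y$ is obtained by $D_{I_1}$ Vandermonde products, in $\tilde O(kD_I)$ operations. So Lemma 4.2(1) applies.

We obtain $\kappa$ by duality. Equip each $\mathcal E_I$ with the symmetric bilinear form $\langle z,z'\rangle=\operatorname{res}(z\Sigma_Iz'^{\mathsf T})$, where $\operatorname{res}$ is the coefficient of $x^{-1}$ in the expansion at infinity. In the monomial basis, its Gram matrix is block diagonal. Block $j$ is the multiplication by $u_j$ modulo $s_j$, followed by an invertible triangular Hankel matrix. So the form is nondegenerate, and the Gram matrix and its inverse can be applied in quasi-linear time.

Define $\sigma:\mathcal E_{I_0}\to\mathcal E_I$ as follows. Given $z'$, solve $[yG_{I_0}^\circ]=z'$ by Lemma 4.2(2), and set
$$\sigma(z')=\big[y\cdot V_{I_0}^\circ(\Psi_I)_{I_0*}\big].$$
This map is $D_I$-cheap, for the same reasons as $\pi$. With $q=yV_{I_0}^\circ$, we have $z'=[q\Psi_{I_0}]$ and $\sigma(z')=[(q,0)\Psi_I]$.

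By Lemma 3.3, the matrix
$$(\Phi_I\Sigma_I\Psi_I^{\mathsf T})^{00}-\Phi_{I_0}\Sigma_{I_0}\Psi_{I_0}^{\mathsf T}$$
is integral. Its denominators divide $\mu$, so it is polynomial. Multiplying by $p^0$ and $q^{\mathsf T}$ and taking residues gives
$$\big\langle[(p^0,0)\Phi_I],\ \sigma(z')\big\rangle=\big\langle[p^0\Phi_{I_0}],\ z'\big\rangle\qquad\text{for all }z'.$$
Hence the adjoint $\kappa$ of $\sigma$ has the required property.

The transposition principle turns a linear program into one for the transposed map, with an overhead linear in its length and in the numbers of inputs and outputs [BCS97, Thm. 13.20]. Apply it to the program that evaluates $\sigma$ on $m$ vectors, and compose with the Gram matrix of $\mathcal E_I$ and the inverse of that of $\mathcal E_{I_0}$. This shows that $\kappa$ is $D_I$-cheap. ∎

**Proposition 4.4.** *For $I=\{0,\dots,k-1\}$, the map $\operatorname{nf}_I$ can be applied to $m$ vectors in $\tilde O(k^{w-1}D)$ operations.*

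*Proof.* We recurse along the tree, skipping the nodes with $D_I=0$. At a leaf, $\operatorname{nf}_I$ is the identity on coefficients. At an inner node, write $\operatorname{nf}_I(z)=(r^0,r^1)$. By Lemma 4.3 and the uniqueness of normal forms,
$$r^1=\operatorname{nf}_{I_1}(\pi(z)),\qquad r^0=\operatorname{nf}_{I_0}\big(\kappa(z-[(0,r^1)\Phi_I])\big).$$
The map $r^1\mapsto[(0,r^1)\Phi_I]$ is $D_I$-cheap by Lemma 4.2(1), with $\epsilon_j=\delta_j$. So the node costs $\tilde O(k^{w-1}D_I)$, apart from one call to each child. At each level of the tree, the $D_I$ add up to at most $D$. ∎

### 4.3 Main algorithm and proof of Theorem 1.2

> **Algorithm 3. HermiteRows$(Y,W,D,k,J)$**
>
> *Input:* generators $(Y,W)$ of a nonsingular $M$, and $D,k,J$ as in Theorem 1.2.
>
> *Output:* Fail if any call fails; otherwise the Smith form of $M$, the diagonal of $H$, and $H_{J*}$.
>
> 1. Draw $a\in\mathcal S$ and a random unit lower triangular Toeplitz matrix $\Theta$. Compute the generators $(\Theta Y,W)$ of $\Theta M$.
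> 2. With $\mu=(x-a)^{D+1}$, run Tower on these generators reduced modulo $\mu^4$. Obtain $\det M$ as the product of the leaves modulo $\mu$. If it is constant, return the data of the identity matrix.
> 3. Let $\mu$ be $\det M$ made monic. Run Tower on $(\Theta Y,W)\bmod\mu^4$.
> 4. Run OuterProduct at every node, and compute $\Phi_I$ and $\Psi_I$. Read the Smith form at the root and the diagonal of $H$ at the leaves.
> 5. Compute the rows (6) for $I=\{0,\dots,k-1\}$ and $i\in J$.

*Correctness.* The generators in Step 1 are correct because $\Theta$ commutes with $P$. Assume that no call fails. Since $\det\Theta=1$, Lemma 3.3 shows that Step 2 finds $\det M$ modulo a polynomial of degree $D+1$, hence exactly.

In Step 3, $\Theta M$ is tame. By (4), the root of the tower has the same row span over $\mathcal O$ as $H$. So Section 4.1 applies and justifies Steps 4 and 5. The rows $H_{J*}$ vanish beyond their first $k$ entries.

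*Probability.* Except with probability at most $D/\#\mathcal S$, the point $a$ is not a root of $\det M$. Then $M$ is tame for both moduli.

Fix one of these moduli. Suppose that, for each $j$ and each irreducible $p\mid\mu$, the trailing $j\times j$ minor of $\Theta M$ has the least valuation among the maximal minors of the last $j$ columns. Then $\Theta M$ is regular by Cramer's rule. By Lemma 3.4 and Proposition 3.5, Tower does not fail. The least valuation in question is the same for $M$ and $\Theta M$. So, by Lemma 3.2, the supposition is false with probability at most $n^3(D+1)/\#\mathcal S$.

There are fewer than $2n$ calls to OuterProduct. By Proposition 3.6, the total probability of failure is at most $11n^4(D+1)/\#\mathcal S\le1/2$.

*Complexity bound.* Computing and reducing the initial generators costs $\tilde O(\alpha n(d+D))$. By Propositions 3.5 and 3.6, and since $\sum_I\#I\in O(n\log n)$, the calls in Steps 2 to 4 cost $\tilde O(\alpha^{\omega-1}nD)$. Each pair $\Phi_I,\Psi_I$ takes $2D_I$ interpolations in size $\#I$.

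Each class $[x^{\delta_i}e_i\Phi_I]$ costs $\tilde O(D)$, by reducing $x^{\delta_i}$ successively modulo $s_0,s_1,\dots$. By Proposition 4.4, Step 5 therefore costs $\tilde O(k^{w-1}D)$. ∎

### 4.4 Optimality and change of monomial order

*Proof of Corollary 1.3.* The upper bound is Theorem 1.2 with $w=\omega_\beta+\varepsilon$. Hankel matrices have displacement rank at most 2, so Proposition 2.5 gives the lower bound $\Omega(nD)$. This suffices for bounded $k$. For large $k$, the condition $D\le nd/k$ holds because $d=D$ and $k\le n$, and Theorem 1.1 gives the other term. ∎

**Corollary 4.5.** *Let a zero-dimensional ideal of $\mathbb K[x,y]$ of degree $D$ be given by a minimal degree reverse lexicographic Gröbner basis, with $\ell$ elements of $y$-degree at most $d_y$. Its reduced lexicographic basis can be computed by a Las Vegas algorithm in $\tilde O(\ell^{\omega-1}d_yD+m^{\omega-1}D)$ operations. Here $x\prec y$ in both orders, and $m$ is the largest $y$-degree in the output.*

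*Proof.* The construction of [BNP26, Sec. 4] takes $O(\ell d_yD)$ operations. It gives generators of length $\ell$ and degree at most $D$ for a matrix of size at most $2d_y$ and determinant degree $D$. The lexicographic basis is read from the first $m+1$ rows of its HNF, and $m$ is the first index at which the diagonal equals 1. A first run of Algorithm 3, with $k=1$, finds $m$. A second run, with $k=m+1$ and $\beta=1$, finds these rows. ∎

This removes a factor $d_y$ from the second term of the bound $\tilde O((\ell^{\omega-1}+m^{\omega-1})d_yD)$ in [BNP26, Thm. 1.2].
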